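# Predicted Error Feedback: The Optimal Rate for Distributed Training with Random Sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

Random block-wise sparsification makes gradient exchange cheap, but it slows convergence. We determine how much of this slowdown is necessary in the setting of Xu and Huang (2022), where $K$ workers share a dataset of smooth non-convex losses and transmit a fraction $\delta$ of the coordinates. We propose predicted error feedback (PEF), in which a common sample predicts the change of the gradient and only the prediction error is compressed. PEF improves the $\mathcal O((KT)^{-1/2})$ rate of detached error feedback to $\mathcal O((KT)^{-2/3}+\delta^{-1/2}T^{-1})$, for every contractive compressor and without bounded gradients. We then determine the minimax complexity in high dimension up to universal constants, jointly in the accuracy, the variance, the dataset size, $K$ and $\delta$. The lower bound covers all randomized algorithms and all encodings within a bit budget. It persists when the gradient is everywhere at most a polylogarithmic factor above the target accuracy.

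## 1. Introduction

In data-parallel training, exchanging gradients can take longer than computing them. Random block-wise gradient sparsification (RBGS) is one of the cheapest remedies. The workers use a shared seed to select a cyclic block of $\delta d$ of the $d$ coordinates, and they average only that block by ring-allreduce.

Xu and Huang (2022) designed detached error feedback (DEF) for this compressor. Their main result (Theorem 4.3 there) assumes $L$-smooth losses, variance at most $\sigma^2$, full gradients of norm at most $M$, and a linear compressor. For initial gap $\Delta$, learning rate $\eta\le 1/(4L)$ and a parameter $\lambda\in[0,1]$, it states the following bound on the average squared gradient norm:

$$
\frac{4\Delta}{\eta T}+\frac{2\eta L\sigma^2}{K}+\frac{4\eta^2L^2\left[\frac{K-1}{K^2}\sigma^2+(\frac1K-\lambda)^2\sigma^2+2(1-\lambda)^2M^2\right]}{\big(\sqrt{(1-\delta/2)/(1-\delta)}-1\big)^2}. \tag{1}
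$$

This work asks what the best algorithm can achieve under the same assumptions. Our contributions are the following.

- We propose PEF, whose bound has no term of first order in $\eta$ and depends on $\delta$ only through the condition $\eta\le\sqrt\delta/(10L)$. It needs neither $M$ nor linearity (Theorem 4.3).
- We find the minimax complexity up to universal constants, with a lower bound that allows arbitrary messages (Theorem 4.6).
- We show that bounded gradients cannot improve this complexity unless $M$ is within a polylogarithmic factor of the target accuracy. The proof replaces the usual chain construction by a smooth decision tree.
- We show that PEF with RBGS needs only a constant expected number of bits per transmitted coordinate, in both directions (Theorem 4.10).

## 2. Related Works

All workers can access the dataset $\mathcal S=\{\xi_1,\dots,\xi_N\}$. They minimize

$$
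F(\theta)=\frac1N\sum_{i=1}^N f(\theta;\xi_i),\qquad \theta\in\mathbb R^d,
$$

starting from $y_0=0$, where $F(0)-\inf F\le\Delta$. The goal is a point $\hat\theta$ with $\mathbb E\|\nabla F(\hat\theta)\|^2\le\varepsilon^2$. Complexity means gradient evaluations per worker. Throughout,

$$
\kappa=\frac{L\Delta}{\varepsilon^2},\qquad m=\min\Big\{\frac\sigma\varepsilon,\sqrt N\Big\}.
$$

**Error Feedback.** Error feedback (EF) is due to Seide et al. (2014). Stich (2020) observed that linear compressors allow a sharper distributed analysis, which gives complexity $\mathcal O(\kappa\sigma^2/(K\varepsilon^2)+\kappa/\delta)$ without bounded gradients. EF21 (Richtárik et al., 2021) compresses gradient differences. Tang et al. (2021) and Fatkhullin et al. (2023) combine error feedback with variance reduction and obtain an $\varepsilon^{-3}$ leading term, but compression still costs at least $\kappa/\delta$ in their bounds. DASHA (Tyurin and Richtárik, 2023) lowers this cost using independent compressors and an uncompressed broadcast, which our setting does not allow.

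**Variance Reduction.** We use the estimators of SARAH (Nguyen et al., 2017), SPIDER (Fang et al., 2018) and STORM (Cutkosky and Orabona, 2019). The closest upper bounds are those of the local methods of Murata and Suzuki (2021) and Patel et al. (2022). With an exact exchange every $1/\delta$ steps, they already achieve a $\kappa/\sqrt\delta$ term, and a sparsifier can imitate that schedule block by block. PEF obtains this dependence in a single loop, for an arbitrary contractive compressor, without logarithmic factors and with no exact exchange after initialization. For identical data, the lower bound of Patel et al. has $\kappa$ in place of $\kappa/\sqrt\delta$.

**Lower Bounds.** Huang et al. (2022) prove $\Omega(\kappa/\delta)$ when workers hold different data. For identical data, Tyurin (2025) proves $\widetilde\Omega(\kappa\min\{1/\delta,\sigma^2/\varepsilon^2\})$ for zero-respecting methods with random sparsifiers, without requiring smooth individual losses. Neither result applies here, and PEF beats both bounds.

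For one worker, Arjevani et al. (2023) prove the $\varepsilon^{-3}$ bound under mean-squared smoothness, and Peng et al. (2026) prove $\Omega(N+\kappa\sqrt N)$ for individually smooth losses. From Peng et al. we take the idea of hiding a direction in weakly biased signs behind a smooth gate. Random rotations and the radial map come from Carmon et al. (2020), and a penalty on negative coordinates appears in Tyurin (2025).

## 3. Predicted Error Feedback

### 3.1 Motivation

**Assumption 3.1** (Bounded Variance). For all $\theta$ and uniform $\xi\in\mathcal S$, $\mathbb E\|\nabla f(\theta;\xi)-\nabla F(\theta)\|^2\le\sigma^2$.

**Assumption 3.2** (Bounded Gradient). For all $\theta$, $\|\nabla F(\theta)\|\le M$.

Assumption 3.2 appears only in our lower bound, which it strengthens.

An input stays in the error buffer for about $1/\delta$ iterations. Inputs of norm $g$ that point the same way build up an error of order $g/\delta$, while conditionally centered inputs build up only $g/\sqrt\delta$. We therefore want to center the input. The workers already share a seed and a dataset, so they can draw one common sample and compute the same unbiased prediction of the change in the gradient. Subtracting this prediction requires no communication.

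### 3.2 Algorithm

**Algorithm 1: Predicted Error Feedback (PEF).**

**Input:** iterations $T$, learning rate $\eta$, momentum $a\in[0,1]$, initial batch size $b$, compressor $\mathcal C$.

**Initialize:** each worker draws $b$ independent stochastic gradients at $y_0$. One exact allreduce gives the mean $v_0$ of all $Kb$ gradients. Set $u_{k,0}=v_0$ and $e_{k,0}=0$.

For $t=0,\dots,T-1$, on each worker $k$:

1. Set $y_{t+1}=y_t-\eta v_t$.
2. Draw a common sample $\zeta_t$ and a private sample $\xi_{k,t}$, all independent and uniform on $\mathcal S$.
3. Predict $h_t=\nabla f(y_{t+1};\zeta_t)-\nabla f(y_t;\zeta_t)$.
4. Set $u_{k,t+1}=\nabla f(y_{t+1};\xi_{k,t})+(1-a)\big(u_{k,t}-\nabla f(y_t;\xi_{k,t})\big)$.
5. Set $p_{k,t}=e_{k,t}+u_{k,t+1}-u_{k,t}-h_t$ and $e_{k,t+1}=p_{k,t}-\mathcal C(p_{k,t})$.
6. Communicate, and set $v_{t+1}=v_t+h_t+\frac1K\sum_k\mathcal C(p_{k,t})$.

**Output:** a uniformly random one of $y_0,\dots,y_{T-1}$.

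Like DEF, PEF uses one compressed average per iteration and one exact average in total. It evaluates four gradients per iteration, where DEF evaluates one. With RBGS, step 6 is a ring-allreduce.

**Relation to Earlier Methods.** With $h_t=0$ the recursion is EF21 with STORM (Fatkhullin et al., 2023). Subtracting a reference difference before compression was used under data similarity by Beznosikov and Gasnikov (2022). Here the reference is resampled at every iteration, and this is what centers the residual.

**Finite-Sum Variant.** When $N$ is small, initialize with $v_0=\nabla F(y_0)$, and set $a=0$ and $P=\lceil\max\{N/K,1/\delta\}\rceil$. Whenever $P$ divides $t+1$, put $t_0=t+1-P$ and replace step 4 by the refresh

$$
u_{k,t+1}=u_{k,t_0}+\sum_{i=1}^N w_{k,i}\big(\nabla f(y_{t+1};\xi_i)-\nabla f(y_{t_0};\xi_i)\big). \tag{2}
$$

To obtain the weights, place the samples in a fresh common random order on the unit cells of a circle of length $N$. Let $\ell=\frac NK\min\{K,\lceil KP/N\rceil\}$. Then $w_{k,i}$ is the fraction of the arc $[(k-1)\ell,k\ell)$ occupied by sample $i$. The $K$ arcs cover the circle a whole number of times, so

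$$
\sum_i w_{k,i}=1,\qquad \frac1K\sum_k w_{k,i}=\frac1N. \tag{3}
$$

Since $\ell\le2P$, the refreshes add $\mathcal O(T)$ evaluations per worker.

## 4. Theoretical Analysis

The proofs are in the Appendix. All constants hidden by $\mathcal O$, $\Omega$ and $\Theta$ are universal unless we say that parameters are fixed.

**Assumption 4.1** (Smooth Losses). Every $\nabla f(\cdot\,;\xi)$ is $L$-Lipschitz.

**Assumption 4.2** (Contractive Compressor). For some $\delta\in(0,1]$, conditionally on the past and on the input $p$, $\mathbb E\|\mathcal C(p)-p\|^2\le(1-\delta)\|p\|^2$. The workers may share the compressor's randomness.

### 4.1 Convergence Rate

**Theorem 4.3** (Convergence Rate of PEF, Appendix A). *Let Assumptions 4.1 and 4.2 hold.*

*(1) Under Assumption 3.1, if $\eta\le\sqrt\delta/(10L)$ and $a=100\eta^2L^2/K$, then*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(y_t)\|^2\le\frac{2\Delta}{\eta T}+\frac{3600\,\eta^2L^2\sigma^2}{K^2}+\frac{14\sigma^2}{Kb}.
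$$

*(2) If $\eta\le\min\{\sqrt\delta,K/\sqrt N\}/(14L)$, then for the finite-sum variant the same average is at most $2\Delta/(\eta T)$.*

**Remark 4.4.** In part (1), take $b=T$ and $\eta=\min\{\sqrt\delta/(10L),(\Delta K^2/(L^2\sigma^2T))^{1/3}\}$. The bound becomes

$$
\mathcal O\left(\Big(\frac{L\Delta\sigma}{KT}\Big)^{2/3}+\frac{\sigma^2}{KT}+\frac{L\Delta}{\sqrt\delta\,T}\right).
$$

Fix $L,\Delta,\sigma,M$. PEF reaches the SGD rate $(KT)^{-1/2}$ once $T\ge K/\delta$. The corresponding thresholds are $K/\delta^2$ for EF with a linear compressor and $K^3/\delta^4$ for (1). Once $T\ge K^2\delta^{-3/2}$, PEF has the faster rate $(KT)^{-2/3}$.

**Remark 4.5.** For $K\ge2$, the bracket in (1) is at least $\min\{\sigma,M\}^2/16$, as one sees by considering $\lambda\ge3/4$ and $\lambda<3/4$. For $\delta\le1/2$, certifying accuracy $\varepsilon$ through (1) therefore takes

$$
\Omega\left(\kappa+\frac{\kappa\sigma^2}{K\varepsilon^2}+\frac{\kappa\min\{\sigma,M\}}{\delta\varepsilon}\right)
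$$

iterations. In the nontrivial range $M>\varepsilon$, $\kappa\ge1$, the complexity (4) below is never of larger order.

### 4.2 Minimax Rate

A *protocol* has $T$ steps and may use shared randomness. In each step, every worker chooses $(\theta,i)$ from what it has seen and obtains $f(\theta;\xi_i)$ and $\nabla f(\theta;\xi_i)$. A coordinator, which sees everything that all workers have seen, then does one of two things:

- It sends each worker an arbitrary, possibly empty, bit string. The cost is the length of the longest string.
- It makes a *full exchange*, revealing everything to everyone. The cost is $d$.

At the end, the coordinator outputs $\hat\theta$.

Call a problem *admissible* if it has $N$ samples, has gap at most $\Delta$, and satisfies Assumptions 3.1, 3.2 and 4.1. Let $T^*$ be the least $T$ for which some protocol, on every admissible problem, has expected total cost at most $d(1+\delta T)$ and achieves $\mathbb E\|\nabla F(\hat\theta)\|^2\le\varepsilon^2$.

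**Theorem 4.6** (Minimax Complexity, Appendix B). *There is a universal constant $C_0$ with the following property. Let $K,N\ge1$, $\sigma\ge0$, $\delta\in(0,1]$, $\kappa\ge C_0$ and $C_0\,\varepsilon\log^{3/2}\kappa\le M\le\infty$. For all sufficiently large $d$,*

$$
T^*=\Theta\left(\frac{m^2}{K}+\kappa+\frac{\kappa m}{K}+\kappa\min\Big\{\frac1{\sqrt\delta},\,m,\,\kappa\Big\}\right). \tag{4}
$$

*The upper bound holds for every $d\ge1/\delta$ and every $M$.*

**Remark 4.7.** The last term of (4) is the cost of compression. When the minimum is $m$ or $\kappa$, it is optimal to stop communicating after initialization. For $K=1$ and $m=\sqrt N$, (4) recovers the complexity $\Theta(N+\kappa\sqrt N)$ of Peng et al. (2026), now also under Assumption 3.2.

**Remark 4.8.** Multiplying the budget by a constant changes $T^*$ by at most a constant factor, because idle steps can be added. The lower bound therefore covers RBGS in any fixed precision. It also covers exact arithmetic with the worst linear compressor allowed by Assumption 4.2. Indeed, the map that is the identity with probability $\delta$ and zero otherwise can be simulated by full exchanges at expected cost $\delta d$ per use.

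**Remark 4.9.** DEF was motivated by a trade-off between $\sigma$ and $M$. If $M\le\varepsilon$, every point is a solution. If $M\ge C_0\varepsilon\log^{3/2}\kappa$, (4) does not depend on $M$. Any such trade-off in the minimax rate is thus confined to the window between these values, which we do not resolve.

### 4.3 Extension to Finite Precision

Let $\mathcal C$ be RBGS with a common block of length $\delta d$. Let $Q$ round each coordinate to the nearest multiple of $\varepsilon/(2\sqrt d)$. As in DoubleSqueeze (Tang et al., 2019), the coordinator keeps its own error $e_{0,t}$, initially zero. *Rounded PEF* forms $p_{k,t}$ as before and then sets

$$
\begin{aligned}
q_{k,t}&=Q(\mathcal C(p_{k,t})), & e_{k,t+1}&=p_{k,t}-q_{k,t},\\
q_t&=Q(\mathcal C(e_{0,t})+\bar q_t), & e_{0,t+1}&=e_{0,t}+\bar q_t-q_t,
\end{aligned}
$$

where $\bar q_t=\frac1K\sum_kq_{k,t}$. The coordinator broadcasts $q_t$, and $v_{t+1}=v_t+h_t+q_t$.

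**Theorem 4.10** (Rounded PEF, Appendix C). *Let Assumptions 3.1 and 4.1 hold and let $\kappa\ge1$. Rounded PEF, or its finite-sum variant, reaches accuracy $\varepsilon$ with $\mathcal O(1+m^2/K)$ initial evaluations per worker and $T=\mathcal O(\kappa(\delta^{-1/2}+m/K))$ iterations. After initialization, each worker sends and receives $\mathcal O(\delta dT)$ bits in expectation.*

## 5. Conclusion

Predicting gradient changes from a common sample reduces the compression term of error feedback from $\kappa/\delta$ to $\kappa/\sqrt\delta$. Together with variance reduction and the option of not communicating, this attains the minimax complexity under the assumptions of the DEF convergence theorem. Low dimensions and the window in Remark 4.9 remain open. The results are theoretical, and we have not tested PEF on neural networks.

## References

- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., Woodworth, B. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
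- Beznosikov, A., Gasnikov, A. Compression and data similarity: combination of two techniques for communication-efficient solving of distributed variational inequalities. *OPTIMA*, 2022.
- Carmon, Y., Duchi, J., Hinder, O., Sidford, A. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- Cutkosky, A., Orabona, F. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.
- Fang, C., Li, C. J., Lin, Z., Zhang, T. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- Fatkhullin, I., Tyurin, A., Richtárik, P. Momentum provably improves error feedback! *NeurIPS*, 2023.
- Huang, X., Chen, Y., Yin, W., Yuan, K. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. *NeurIPS*, 2022.
- Murata, T., Suzuki, T. Bias-variance reduced local SGD for less heterogeneous federated learning. *ICML*, 2021.
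- Nguyen, L., Liu, J., Scheinberg, K., Takáč, M. SARAH: a novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.
- Patel, K. K., Wang, L., Woodworth, B., Bullins, B., Srebro, N. Towards optimal communication complexity in distributed non-convex optimization. *NeurIPS*, 2022.
- Peng, Y., Tang, Z., Jia, W. Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
- Richtárik, P., Sokolov, I., Fatkhullin, I. EF21: a new, simpler, theoretically better, and practically faster error feedback. *NeurIPS*, 2021.
- Seide, F., Fu, H., Droppo, J., Li, G., Yu, D. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. *Interspeech*, 2014.
- Stich, S. On communication compression for distributed optimization on heterogeneous data. arXiv:2009.02388, 2020.
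- Tang, H., et al. DoubleSqueeze: parallel stochastic gradient descent with double-pass error-compensated compression. *ICML*, 2019.
- Tang, H., Li, Y., Liu, J., Yan, M. ErrorCompensatedX: error compensation for variance reduced algorithms. *NeurIPS*, 2021.
- Tyurin, A. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836, 2025.
- Tyurin, A., Richtárik, P. DASHA: distributed nonconvex optimization with communication compression and optimal oracle complexity. *ICLR*, 2023.
- Xu, A., Huang, H. Detached error feedback for distributed SGD with random sparsification. *ICML*, 2022. arXiv:2004.05298.

## A. Proof of Convergence of PEF (Theorem 4.3)

Write $\operatorname{Av}x_t=\frac1T\sum_{t<T}\mathbb E x_t$, and let a bar denote the mean over workers. Define

$$
r_{k,t}=u_{k,t}-\nabla F(y_t),\quad s_t=L^2\,\mathbb E\|y_{t+1}-y_t\|^2,\quad S=\operatorname{Av}s_t,\quad E_0=\mathbb E\|v_0-\nabla F(y_0)\|^2,
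$$

$$
A_t(\xi)=\nabla f(y_{t+1};\xi)-\nabla f(y_t;\xi)-\nabla F(y_{t+1})+\nabla F(y_t).
$$

For a fresh sample, $A_t$ is conditionally centered and $\mathbb E\|A_t\|^2\le s_t$.

Steps 5 and 6 give $v_t=\bar u_t-\bar e_t$ by induction. Also $\mathbb E\|e_{k,t}\|^2\le(1-\delta)\mathbb E\|p_{k,t-1}\|^2$, with $p_{k,-1}=0$. Hence

$$
\operatorname{Av}\|v_t-\nabla F(y_t)\|^2\le X:=2\operatorname{Av}\|\bar r_t\|^2+2\max_k\operatorname{Av}\|p_{k,t}\|^2. \tag{5}
$$

### A.1 Lemmas

Neither (5) nor the next two lemmas use step 1. They hold along any square-integrable path for which $y_{t+1}$ is determined before the randomness of iteration $t$ is drawn.

**Lemma A.1.** *If $0<aK\le\delta$, then $X\le14E_0+(40S+36a^2\sigma^2)/(aK)$.*

*Proof.* Let $\nu_{k,t}=A_t(\xi_{k,t})+a(\nabla f(y_t;\xi_{k,t})-\nabla F(y_t))$. Steps 3–5 give

$$
r_{k,t+1}=(1-a)r_{k,t}+\nu_{k,t},\qquad p_{k,t}=e_{k,t}-ar_{k,t}+\nu_{k,t}-A_t(\zeta_t).
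$$

Given the past, the vectors $\nu_{1,t},\dots,\nu_{K,t},A_t(\zeta_t)$ are independent and centered. Moreover $\mathbb E\|\nu_{k,t}\|^2\le2s_t+2a^2\sigma^2$. Taking second moments in the first recursion and summing the geometric series gives

$$
\operatorname{Av}\|r_{k,t}\|^2\le E_0+\frac{2S+2a^2\sigma^2}{a},\qquad
\operatorname{Av}\|\bar r_t\|^2\le E_0+\frac{2S+2a^2\sigma^2}{aK}.
$$

In the second recursion the centered terms produce no cross term. Young's inequality gives $\|e-ar\|^2\le(1+\delta/2)\|e\|^2+3a^2\|r\|^2/\delta$, so

$$
\mathbb E\|p_{k,t}\|^2\le(1-\tfrac\delta2)\mathbb E\|p_{k,t-1}\|^2+\frac{3a^2}\delta\mathbb E\|r_{k,t}\|^2+3s_t+2a^2\sigma^2.
$$

Summing, and using $a/\delta\le1/K$,

$$
\operatorname{Av}\|p_{k,t}\|^2\le\frac{6a^2}{\delta^2}\operatorname{Av}\|r_{k,t}\|^2+\frac{6S+4a^2\sigma^2}{\delta}\le6E_0+\frac{18S+16a^2\sigma^2}{aK}.
$$

Substituting into (5) proves the lemma. ∎

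**Lemma A.2.** *For the finite-sum variant, $X\le76\,S\max\{1/\delta,N/K^2\}$.*

*Proof.* Divide the iterations into epochs of length $P$, the last possibly shorter. Let $S_e$ be the sum of $s_t$ over an epoch. By (2) and (3), $\bar r_t=0$ at the start of every epoch. Inside the epoch, $\bar r_t$ is a martingale with second moment at most $S_e/K$. Thus $\operatorname{Av}\|\bar r_t\|^2\le PS/K$.

At an ordinary iteration, $p_{k,t}=e_{k,t}+A_t(\xi_{k,t})-A_t(\zeta_t)$, so

$$
\mathbb E\|p_{k,t}\|^2\le(1-\delta)\mathbb E\|p_{k,t-1}\|^2+2s_t.
$$

At a refresh, let $Y$ be the weighted sum in (2) minus its conditional mean $\nabla F(y_{t+1})-\nabla F(y_{t_0})$. If $\ell=N$, then $Y=0$. Otherwise $P\le\ell<N$, so the squared weights sum to at most $1/P$. Distinct centered draws without replacement have nonpositive expected inner product. Therefore

$$
\mathbb E\|Y\|^2\le \frac{L^2}{P}\,\mathbb E\|y_{t+1}-y_{t_0}\|^2\le S_e.
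$$

The vector

$$
p_{k,t}-e_{k,t}=Y-\sum_{t'=t_0}^{t-1}A_{t'}(\xi_{k,t'})-A_t(\zeta_t)
$$

is a sum of uncorrelated centered terms, so its second moment is at most $2S_e$. Young's inequality gives

$$
\mathbb E\|p_{k,t}\|^2\le\tfrac32(1-\delta)\mathbb E\|p_{k,t-1}\|^2+6S_e.
$$

Over any $j$ consecutive iterations, the coefficients of these two recursions have product at most $(3/2)^{1+j/P}(1-\delta)^j\le\frac32e^{-\delta j/2}$, because $P\ge1/\delta$. These bounds sum over $j\ge0$ to at most $9/(2\delta)$. The additive terms total at most $8TS$. Hence $\operatorname{Av}\|p_{k,t}\|^2\le36S/\delta$. Finally, $P/K\le2\max\{1/\delta,N/K^2\}$, and the claim follows from (5). ∎

### A.2 Main Proof

Let $V=\operatorname{Av}\|v_t\|^2$, so that $S=\eta^2L^2V$. Smoothness gives the standard descent inequality

$$
F(y_{t+1})\le F(y_t)-\frac\eta2\|\nabla F(y_t)\|^2-\frac\eta2(1-\eta L)\|v_t\|^2+\frac\eta2\|v_t-\nabla F(y_t)\|^2.
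$$

Summing over $t$,

$$
\operatorname{Av}\|\nabla F(y_t)\|^2+(1-\eta L)V\le\frac{2\Delta}{\eta T}+\operatorname{Av}\|v_t-\nabla F(y_t)\|^2. \tag{6}
$$

In part (1), $aK=100\eta^2L^2\le\delta$, so Lemma A.1 gives

$$
X\le\tfrac25V+Z,\qquad Z=14E_0+3600\,\eta^2L^2\sigma^2/K^2, \tag{7}
$$

where $E_0\le\sigma^2/(Kb)$. In part (2), Lemma A.2 gives $X\le\frac{76}{196}V$, so the inequality in (7) holds with $Z=0$. In both cases $1-\eta L\ge9/10$, and (5)–(7) prove the theorem. ∎

## B. Proof of the Minimax Complexity (Theorem 4.6)

The notation of the lower bound is independent of Algorithm 1.

The hard function has $n$ stages. To finish stage $j$, a worker must align part of its query with a hidden key $u_j$, about which each sample says little. All keys lie in the same space of dimension about $d/2$, so communicating any one of them takes $\Omega(d)$ bits. A decision tree selects the current stage. Its upper levels switch slowly, which keeps the gradient small.

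### B.1 Lemmas

Fix $n=2^H$ with $H\ge1$, let $D=\lfloor d/2\rfloor$, and let $u_1,\dots,u_n\in\mathbb R^D$ be unit vectors. Fix a smooth nondecreasing function $\Gamma$ with $\Gamma=0$ on $(-\infty,0]$, $\Gamma=1$ on $[1,\infty)$ and $\Gamma'\le2$. For $1\le h\le H$, put

$$
\ell_h=2^{2h/3}+\frac{2^h}H,\qquad \chi_h(t)=\Gamma\Big(\frac{t-2}{\ell_h}\Big),\qquad b_h(t)=\int_{-\infty}^t\Gamma(s-1)\big(1-\Gamma(s-2-\ell_h)\big)\,ds.
$$

The function $b_h$ is nondecreasing, vanishes for $t\le1$, has slope $1$ on $[2,2+\ell_h]$, and is at most $\ell_h+2$.

Let $W_0=3$ and $W_h=2W_{h-1}+\ell_h+2$. Dividing by $2^h$ and summing shows that $W_h\le10\cdot2^h$.

Take the complete binary tree with leaves $1,\dots,n$ in order. An internal node $I$ has left and right children $I^-$ and $I^+$. Its *index* is the largest leaf below $I^-$. Each of $1,\dots,n-1$ is the index of exactly one internal node. The path to leaf $j$ turns left at index $j$ if $j<n$, and turns right at index $j-1$ if $j>1$.

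Let $\gamma(s)=\Gamma(4s-1)$ and $\varphi(t)=\frac12+\frac1\pi\arctan t$. For $z\in\mathbb R^n$ and $\|q\|\le1$, define at leaf $j$, and at a node $I$ of height $h$ and index $i$,

$$
\begin{aligned}
\Phi_j(z,q)&=-1-\langle u_j,q\rangle-\gamma(\langle u_j,q\rangle)\,\varphi(z_j),\\
\Phi_I&=(1-\chi_h(z_i))\,\Phi_{I^-}+\chi_h(z_i)\,(\Phi_{I^+}-W_{h-1})-b_h(z_i).
\end{aligned}
$$

Let $\Phi$ be the function at the root. Let $\pi_I(z)$ be the product of the weights $1-\chi$ or $\chi$ along the path from the root to $I$. These weights sum to one at each height.

**Lemma B.1.** *We have $-10n\le\Phi\le0$, $\|\nabla\Phi\|=\mathcal O(H^{3/2})$ and $\|\nabla^2\Phi\|=\mathcal O(1)$. With $\mathbf 1_i$ denoting the unit vector of the coordinate $z_i$,*

$$
\nabla\Phi=\sum_j\pi_j\nabla\Phi_j+\sum_I\pi_Ic_I\mathbf 1_i,\qquad c_I\le-b_h'(z_i)\le0. \tag{8}
$$

*In particular, every term of (8) has nonpositive $z$-coordinates.*

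*Proof.* Induction gives $-W_h\le\Phi_I\le0$ at height $h$. Hence $\Xi_I=\Phi_{I^+}-W_{h-1}-\Phi_{I^-}$ lies in $[-2W_{h-1},0]$. Differentiating the recursion gives (8) with $c_I=\chi_h'\Xi_I-b_h'$, and

$$
|c_I|\le1+20\cdot2^h/\ell_h=\mathcal O(\min\{2^{h/3},H\}).
$$

The leaf functions have bounded first and second derivatives. The vectors $\mathbf 1_i$ in (8) are orthogonal, and $\sum\pi_I^2\le1$ at each height. Applying (8) to any subtree of height $h$ therefore gives

$$
\|\nabla\Phi_I\|=\mathcal O(\min\{2^{h/3},H^{3/2}\}).
$$

Put $g_I=\nabla\Phi_{I^+}-\nabla\Phi_{I^-}$. Differentiating the recursion twice gives

$$
\nabla^2\Phi=\sum_j\pi_j\nabla^2\Phi_j+\sum_I\pi_I\chi_h'\,(\mathbf 1_ig_I^\top+g_I\mathbf 1_i^\top)+\sum_I\pi_I(\chi_h''\Xi_I-b_h'')\mathbf 1_i\mathbf 1_i^\top.
$$

The first sum has norm $\mathcal O(1)$. Height $h$ contributes $\mathcal O(2^{h/3}/\ell_h)=\mathcal O(2^{-h/3})$ to the second, and these contributions are summable. The third is diagonal, with entries $\mathcal O(1+2^h/\ell_h^2)=\mathcal O(1)$. ∎

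Let $r(x)=\sqrt{1+\|x\|^2}$ and $\rho(x)=\nabla r(x)=x/r(x)$. The Jacobian of $\rho$ is $(\mathrm{Id}-\rho\rho^\top)/r$. It has norm at most one and is $\mathcal O(1)$-Lipschitz.

Put $\psi(z)=r((-z-1)_+)-1$, where the shift and the positive part act coordinatewise. Its gradient $-\rho((-z-1)_+)$ is nonpositive, has norm at most one, and is $1$-Lipschitz.

Choose $\Lambda=\mathcal O(H^{3/2})$ with $\Lambda\ge\max\{1,\sup\|\nabla_z(\Phi+\psi)\|\}$ for all choices of the keys, and set $R=384n\Lambda$. Let $U\in\mathbb R^{(d-D)\times n}$ have orthonormal columns $U_1,\dots,U_n$. For $(w,x)\in\mathbb R^{d-D}\times\mathbb R^D$, define

$$
z=R\,U^\top\rho(w/R),\qquad q=\rho(x),
$$

$$
G(w,x)=\Phi(z,q)+\psi(z)+\Lambda R\,(r(w/R)-1)+\frac{r(x)-1}{100}.
$$

**Lemma B.2.** *(1) $G(0)-\inf G\le10n$, $\|\nabla G\|=\mathcal O(H^{3/2})$, and $\nabla G$ is $\mathcal O(1)$-Lipschitz.*

*(2) If $\|v_j\|\le\beta$ for all $j$, then $E(w,x)=\sum_j\pi_j(z)\langle v_j,q\rangle$ has value, gradient and Hessian of norm $\mathcal O(\beta)$.*

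*Proof.* The last three terms of $G$ are nonnegative and vanish at the origin, which gives the gap. The map $w\mapsto z$ is $1$-Lipschitz and has an $\mathcal O(1/R)$-Lipschitz Jacobian. The rest of (1) follows from Lemma B.1, the chain rule and $\Lambda\le R$.

For (2), first regard $E$ as a function of $(z,q)$. It obeys the recursion $E_I=(1-\chi_h)E_{I^-}+\chi_hE_{I^+}$, so $|E_I|\le\beta$. From height $h-1$ to height $h$, the bound on the gradient grows by at most $4\beta/\ell_h$. Since $\sum_h1/\ell_h=\mathcal O(1)$, all gradients are $\mathcal O(\beta)$. The bound on the Hessian then grows by $\mathcal O(\beta/\ell_h)$ per height, so it is also $\mathcal O(\beta)$. The chain rule finishes the proof. ∎

**Lemma B.3.** *If $z_n\le1$, then $\|\nabla G\|\ge1/120$.*

*Proof.* Let $g=\nabla_z(\Phi+\psi)$. Suppose first that some unit vector $\omega$ satisfies

$$
\langle g,\omega\rangle\le-\tfrac1{16},\qquad\langle z,\omega\rangle\le3n. \tag{9}
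$$

With $p=\rho(w/R)$ and $r=r(w/R)$, we have $\nabla_wG=(\mathrm{Id}-pp^\top)Ug/r+\Lambda p$. If $r\ge2$, then $\|p\|\ge\sqrt3/2$ and this vector has norm at least $\Lambda(\sqrt3-1)/2$. If $r<2$, then

$$
\langle\nabla_wG,U\omega\rangle=\frac{\langle g,\omega\rangle}r+\frac{\langle z,\omega\rangle}R\Big(\Lambda-\frac{\langle p,Ug\rangle}r\Big)\le-\frac1{32}+\frac{6n\Lambda}R=-\frac1{64},
$$

because the factor in parentheses lies in $[0,2\Lambda]$. So (9) implies the lemma.

If some $z_i<-2$, take $\omega$ proportional to $(-z-1)_+$. Then $\langle\nabla\psi,\omega\rangle\le-1/\sqrt2$, $\langle\nabla_z\Phi,\omega\rangle\le0$ and $\langle z,\omega\rangle\le0$. Thus (9) holds.

Otherwise, descend from the root, going left when $z_i<2$ and right when $z_i>2+\ell_h$. If the descent stops at an internal node $I$, then $\pi_I=1$ and $b_h'(z_i)=1$. By (8) and $z_i\le2+\ell_h\le3n$, the vector $\omega=\mathbf 1_i$ satisfies (9).

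If the descent reaches leaf $j$, then $\pi_j=1$ and $|z_j|\le2$. The upper bound on $z_j$ comes from the left turn at index $j$, or from the hypothesis when $j=n$. Let $s=\langle u_j,q\rangle$. If $s\ge1/2$, then (8) gives $g_j\le-\varphi'(z_j)\le-1/(5\pi)$, and $\omega=\mathbf 1_j$ satisfies (9).

It remains to treat $s<1/2$. Now write $r=r(x)$ and $A=1+\gamma'(s)\varphi(z_j)\in[1,9]$. Then

$$
\nabla_xG=-\frac Ar(u_j-sq)+\frac q{100}.
$$

If $r\ge20$, its inner product with $q$ is $-As/r^3+(1-r^{-2})/100>1/120$. If $r<20$, its inner product with $u_j$ is at most $-(1-s^2)/20+s/100$. This convex function of $s$ is at most $-1/100$ at both ends of $[-1,1/2]$, and hence on the whole interval. ∎

Let $\mu\ge1$ and $u\in\{\pm D^{-1/2}\}^D$. A *noisy copy* of $u$ has independent coordinates, each equal to $\mu$ times the coordinate of $u$ with probability $(1+1/\mu)/2$, and to $-\mu$ times it otherwise. It has mean $u$ and norm $\mu$.

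**Lemma B.4.** *Let $u$ be uniform. Suppose a procedure, using only independent side information, adaptively reads at most $\mu^2/64$ entries from a list of conditionally independent noisy copies of $u$. If it outputs $q$ with $\|q\|\le1$, then $\mathbb P(\langle u,q\rangle\ge1/4)\le e^{-D/128}$.*

*Proof.* Given $u$, each newly read entry is a fresh noisy copy. We may therefore regard $q$ as a function of the side information and $k=\lfloor\mu^2/64\rfloor$ copies.

Let $\mathbb P_0$ be the law under which the signs of these copies are unbiased and independent of $u$. Under $\mathbb P_0$, $q$ is independent of $u$, and Hoeffding's inequality bounds the probability of the event by $e^{-D/32}$. Also

$$
\mathbb E_0\Big(\frac{d\mathbb P}{d\mathbb P_0}\Big)^2=(1+\mu^{-2})^{kD}\le e^{D/64}.
$$

The Cauchy–Schwarz inequality gives the claim. ∎

### B.2 Main Proof

For the lower bound we may assume that $T$ is at most the expression in (4). Every $o(1)$ below refers to $d\to\infty$ with the other parameters fixed, and is uniform over protocols.

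**The random problem.** Let $c>0$ be a sufficiently small universal constant, and suppose that

$$
\mu=1\qquad\text{or}\qquad1\le\mu\le c\min\{m,\kappa\}. \tag{10}
$$

Draw $U$ uniformly, and draw the keys independently and uniformly from $\{\pm D^{-1/2}\}^D$. For each $j$, draw conditionally independent noisy copies $X_{1,j},\dots,X_{N,j}$ of $u_j$, which we call column $j$. For $1\le a\le N$, set

$$
G_a=G-\sum_j\pi_j(z)\langle X_{a,j}-u_j,q\rangle,\qquad f(\theta;\xi_a)=\alpha B\,G_a(\theta/B),
$$

where $\alpha=480\varepsilon$ and $B=C\mu\alpha/L$.

By Lemma B.2, every loss is $L$-smooth for a large universal $C$. The variance is $\mathcal O(\alpha^2\mu^2)$, and it is zero when $\mu=1$. By (10), it is at most $\sigma^2$.

Let $\bar X_j$ be the mean of column $j$. Then $\|\bar X_j-u_j\|^2$ is an average of $D$ independent bounded variables with mean $(\mu^2-1)/N$. Hence the event $\mathcal A$ that $\|\bar X_j-u_j\|\le\mu/\sqrt N$ for all $j$ has probability $1-o(1)$. On $\mathcal A$ these norms are at most $c$, since they vanish when $\mu=1$.

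On $\mathcal A$, Lemmas B.2 and B.3 give

$$
F(0)-\inf F=\mathcal O(n\mu\varepsilon^2/L),\qquad\|\nabla F\|=\mathcal O(\varepsilon H^{3/2}),
$$

$$
\|\nabla F(\theta)\|\ge\alpha/240=2\varepsilon\quad\text{whenever }z_n\le1. \tag{11}
$$

Take $n$ to be the largest power of two not exceeding $c'\kappa/\mu$, for a small universal $c'$. For $c$ small and $C_0$ large, we have $n\ge10^4$, and the problem is admissible on $\mathcal A$.

**Truncation.** Call a point *$j$-safe* if $|z_l|<1$ for all $l\ge j$ and $\langle u_j,q\rangle<1/4$. Define $G_a^{(j)}$ from $G_a$ by setting $z_l=0$ for $l\ge j$ and deleting the $\gamma$-term of leaf $j$.

On the open set of $j$-safe points, leaves beyond $j$ have weight zero and $\gamma(\langle u_j,q\rangle)=0$. The coordinates $z_l$ with $l\ge j$ contribute nothing through $\chi_h$, $b_h$ or $\psi$. So $G_a$ and $G_a^{(j)}$ have the same values and gradients on this set.

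The terms linear in the keys cancel in $G_a$. Consequently $G_a^{(j)}$ depends only on $U_1,\dots,U_{j-1}$, on $u_1,\dots,u_{j-1}$, and on $X_{a,1},\dots,X_{a,j}$.

**Phases.** We divide a run into phases by one of two rules.

- Rule (A): let $\tau=1+\lfloor\mu^2/(64K)\rfloor$. A phase ends after $\tau$ steps.
- Rule (B): let $\tau=1+\lfloor\mu^2/64\rfloor$. A phase ends after $\tau$ steps, or after the first step at which its accumulated cost exceeds $D/400$. In particular, a full exchange ends the phase.

In the *truncated run*, queries in phase $j$ are answered using $G_a^{(j)}$, and the run is stopped after at most $n$ phases. We claim that, with probability $1-o(1)$, every query in each phase $j$ is $j$-safe and the output, if one is produced, has $z_n<1$.

For the condition on $z$, condition on the seed, the keys, all columns and $U_1,\dots,U_{j-1}$. This fixes every query of phase $j$. Each $U_l$ with $l\ge j$ is then uniform on the unit sphere of a subspace of dimension at least $D-n$. By Chebyshev's inequality, $\mathbb P(|z_l|\ge1)\le R^2/(D-n)$ for each such query. The output does not depend on $U_n$, so the same bound applies to its coordinate $z_n$.

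For the condition on $q$, condition on the seed, $U$, and the keys and columns before $j$. This fixes the history before phase $j$, and it is independent of $u_j$ and column $j$. Each answer in phase $j$ reads one entry of column $j$.

Under rule (A), a query depends on at most $K(\tau-1)\le\mu^2/64$ entries. Lemma B.4 gives $\mathbb P(\langle u_j,q\rangle\ge1/4)\le e^{-D/128}$.

Under rule (B), a worker making a query has so far received, within the phase, fewer than $\tau$ strings of total length at most $D/400$. Encoding with separators shows that there are at most $3^{D/400+\tau+1}$ such transcripts. For each fixed transcript, simulate the worker with that transcript in place of its actual messages. The simulation reads at most $\tau-1\le\mu^2/64$ entries, so Lemma B.4 applies to it. The actual query equals one of the simulated queries. Hence

$$
\mathbb P(\langle u_j,q\rangle\ge1/4)\le3^{D/400+\tau+1}e^{-D/128}=o(1).
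$$

A union bound over phases, workers, steps and indices $l$ proves the claim.

On the event in the claim, induction over the steps shows that the true and truncated runs agree for their first $n$ phases. Let $J$ be the number of phases of the true run. It follows that

$$
\mathbb P\big(J\le n\ \text{ and the output has }z_n\ge1\big)=o(1). \tag{12}
$$

**Counting phases.** Under rule (A), $J\le1+T/\tau$. Under rule (B), the budget and $d\le3D$ give

$$
\mathbb EJ\le1+T/\tau+1200(1+\delta T)
$$

on every admissible problem.

Suppose the relevant bound is at most $n/4$. Markov's inequality and (12) show that, given $\mathcal A$, the output has $z_n<1$ with probability at least $3/4-o(1)$. By (11), some admissible problem then has $\mathbb E\|\nabla F(\hat\theta)\|^2>\varepsilon^2$.

A successful protocol must therefore make both bounds exceed $n/4$. Since $n\ge10^4$ and $n=\Theta(\kappa/\mu)$, every $\mu$ allowed by (10) gives

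$$
T=\Omega\Big(\frac\kappa\mu\max\Big\{1,\frac{\mu^2}K\Big\}\Big)\qquad\text{and}\qquad T=\Omega\Big(\frac\kappa\mu\min\Big\{\mu^2,\frac1\delta\Big\}\Big).
$$

Take in turn $\mu=1$, $\mu=c\min\{m,\kappa\}$ and $\mu=c\min\{\delta^{-1/2},m,\kappa\}$. This yields

$$
T=\Omega\Big(\kappa+\frac{\kappa\min\{m,\kappa\}}K+\kappa\min\{\delta^{-1/2},m,\kappa\}\Big). \tag{13}
$$

If either of the last two choices of $\mu$ is below one, its term is $\mathcal O(\kappa)$ and is covered by the first choice.

**The term $m^2/K$.** We may assume $m\ge8$, since otherwise this term is $\mathcal O(\kappa)$. Take a single uniform key $u$ in dimension $d$, with noisy copies $X_1,\dots,X_N$ for $\mu=m/8$. Use the same scaling as above with

$$
G_a(x)=2r(x)-\langle X_a,x\rangle,\qquad\alpha=8\varepsilon,\qquad B=2\alpha/L.
$$

The losses are $L$-smooth, and the variance is at most $\alpha^2\mu^2\le\sigma^2$. With probability $1-o(1)$, $\|\bar X-u\|\le1/8$. In that case the gap is at most $2\alpha B\le\Delta$ and $\|\nabla F\|\le4\alpha\le M$, so the problem is admissible.

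If $KT\le\mu^2/64$, Lemma B.4 shows that the output $\hat\theta=B\hat x$ satisfies $\langle u,\rho(\hat x)\rangle<1/4$ with probability $1-o(1)$. Then

$$
\|\nabla F(\hat\theta)\|\ge\alpha\langle u,\bar X-2\rho(\hat x)\rangle\ge3\varepsilon.
$$

Thus $T=\Omega(m^2/K)$. Since $\kappa m\le\kappa\min\{m,\kappa\}+m^2$, this and (13) prove the lower bound in (4).

**Upper bound.** Initialize as in Appendix C, using $\mathcal O(1+m^2/K)$ steps and one full exchange. This gives $E_0\le\varepsilon^2/224$, and $E_0=0$ when $\sigma/\varepsilon>\sqrt N$. Then use the fastest of three continuations.

1. Run rounded PEF. By Theorem 4.10, this takes $\mathcal O(\kappa(\delta^{-1/2}+m/K))$ steps. Padding the run by a constant factor with idle steps meets the budget.

2. Let one worker continue alone, running PEF with $K=1$ and the identity compressor. If $\sigma/\varepsilon\le\sqrt N$, apply (5)–(7) with $\eta=\min\{1/10,\varepsilon/(240\sigma)\}/L$. Otherwise apply Theorem 4.3(2). This takes $\mathcal O(\kappa(1+m))$ steps.

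3. Let one worker continue alone for $T'$ iterations, with the identity compressor, $a=0$, no refresh and $\eta=1/(2L\sqrt{T'})$. In the notation of Appendix A, the error $v_t-\nabla F(y_t)$ is a martingale with second moment at most $E_0+T'S=E_0+V/4$. By (6), the average squared gradient is at most $4L\Delta/\sqrt{T'}+E_0$. So $T'=\mathcal O(\kappa^2)$ suffices.

The best of the three is within a constant factor of (4). ∎

## C. Proof for Rounded PEF (Theorem 4.10)

We return to the notation of Appendix A. If $\sigma/\varepsilon\le\sqrt N$, take

$$
b=\max\Big\{1,\Big\lceil\frac{224\sigma^2}{K\varepsilon^2}\Big\rceil\Big\},\qquad\eta=\frac1L\min\Big\{\frac{\sqrt\delta}{10},\frac{K\varepsilon}{240\sigma}\Big\},\qquad a=\frac{100\eta^2L^2}K.
$$

Otherwise use the finite-sum variant with the largest $\eta$ allowed by Theorem 4.3(2). In both cases $Z\le\varepsilon^2/8$. Set $T=\lceil8\Delta/(\eta\varepsilon^2)\rceil$. The initialization cost and the number of iterations then have the stated orders.

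**Accuracy.** Let $g=\varepsilon/(2\sqrt d)$ be the grid spacing. Let $e^\circ_{k,t}$, $p^\circ_{k,t}$ and $v^\circ_t$ be produced by the unrounded steps 2–6 along the path $y_t$ of the rounded run, with the same samples and blocks. The lemmas of Appendix A apply to these variables, so the corresponding quantity in (5) satisfies $X^\circ\le\frac25V+Z$.

Every coordinate of $e_{k,t}-e^\circ_{k,t}$ has absolute value at most $g/2$. Indeed, inside the selected block $e^\circ$ becomes zero and $e$ becomes a rounding error, while outside the block both receive the same increment. Likewise, every coordinate of $e_{0,t}$ has absolute value at most $g/2$.

Induction gives $v_t=\bar u_t-\bar e_t-e_{0,t}$. Hence $\|v_t-v_t^\circ\|\le g\sqrt d=\varepsilon/2$, and

$$
\operatorname{Av}\|v_t-\nabla F(y_t)\|^2\le2X^\circ+\varepsilon^2/2.
$$

Substituting into (6),

$$
\operatorname{Av}\|\nabla F(y_t)\|^2+\frac V{10}\le\frac{2\Delta}{\eta T}+2Z+\frac{\varepsilon^2}2\le\varepsilon^2.
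$$

**Bits.** The last inequality also gives $V\le10\varepsilon^2$. Therefore $\operatorname{Av}\|p^\circ_{k,t}\|^2\le X^\circ/2=\mathcal O(\varepsilon^2)$ for every $k$.

Encode a grid value $jg$ in unary with a sign, using $|j|+2$ bits. On the selected block, coordinatewise,

$$
|q_{k,t}|\le|p^\circ_{k,t}|+g,\qquad|q_t|\le\frac1K\sum_k|p^\circ_{k,t}|+2g.
$$

The block is independent of the vectors $p^\circ_{k,t}$ and contains each coordinate with probability $\delta$. Averaged over time, the expected length of each worker's message and of the broadcast is thus at most

$$
4\delta d+\frac\delta g\max_k\operatorname{Av}\|p^\circ_{k,t}\|_1\le\delta d\Big(4+\frac2\varepsilon\max_k\operatorname{Av}\|p^\circ_{k,t}\|\Big)=\mathcal O(\delta d).
$$

∎
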